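# Neuron groups in binarized neural network verification: a radius barrier and its sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear relaxation of robustness verification for binarized neural networks (weights $\pm1$, no biases) that imposes the exact convex hull of every group of $k$ neurons of a layer. Let $n$ be the input dimension and $\mu$ the largest absolute first-layer pre-activation at the input to be verified. We prove that on every network whose hidden layers have more than $k$ neurons, this relaxation certifies an $\ell_1$-radius of at most $(1+\delta)(\mu+2k)$, provided that $N=n/(\mu+2k)$ is large in terms of $\delta$ and $k\le(1-\delta)\log_2N$. Both the radius and the threshold on $k$ are asymptotically best possible. We show this on a family of random networks that are robust up to radius $(1-o(1))n$, where we determine the certified radius asymptotically for all $k\le\sqrt{n/\mu}$. On these networks, groups of up to $\log_2(n/\mu)$ neurons give no first-order gain over single neurons.

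**Keywords:** Convex relaxation · Robustness verification · Plank theorem

## 1 Introduction

Integer programming methods for verifying binarized neural networks (BNNs) depend on the strength of their continuous relaxations. Han and Gómez [5] described the convex hull associated with one neuron. Lubczyk and Neto [7] treated neuron pairs, obtained better bounds in experiments, and proposed further study of two or more neurons. We ask how much this approach can achieve, even if all the inequalities for all groups of $k$ neurons are available for free.

Consider a BNN with weights $\pm1$, no biases, $n$ inputs and layers wider than $k$. Let $\mu$ be the largest absolute first-layer pre-activation at a given input. Every $\ell_1$-perturbation of size less than $\mu$ leaves the neuron attaining this maximum unchanged. We show that small groups cannot certify much beyond this radius, however robust the network is. We prove the following.

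- Neuron pairs certify a radius of at most $(\mu+2)\,n/(n-2\mu)$ on every such BNN with $n>3\mu$ (Proposition 2).
- Groups of $k\le(1-\delta)\log_2N$ neurons certify at most $(1+\delta)(\mu+2k)$ on every such BNN, once $N=n/(\mu+2k)$ is large in terms of $\delta$ (Theorem 2).
- On a family of random BNNs with true radius $(1-o(1))n$, the certified radius is given by an explicit asymptotic formula for $k\le\sqrt{n/\mu}$ (Theorem 3). It shows that single neurons can reach the barrier, and that groups of $c\log_2N$ neurons can pass it for any fixed $c>1$.

Section 2 defines the relaxation and reviews earlier work. Section 3 contains the bounds for arbitrary networks, Section 4 treats random networks, and Section 5 lists what remains open.

## 2 Robustness verification with neuron groups

### 2.1 Description of BNNs

We use the model of [7]. Write $\mathbb B=\{-1,1\}$ and $[n]=\{1,\dots,n\}$. Let $\sigma$ apply the sign function entrywise, with $\operatorname{sign}(0)=1$. A BNN with $s\ge1$ hidden layers is given by matrices $W^q\in\mathbb B^{n_q\times n_{q-1}}$, $q\in[s+1]$. It maps $y^0\in\mathbb B^{n}$, where $n=n_0$, to the scores $x=W^{s+1}y^s$, where $y^q=\sigma(W^qy^{q-1})$ for $q\in[s]$.

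Fix an input $z$ whose score $x_\ell$ is strictly the largest, and a target class $\ell'\ne\ell$. The BNN is *robust at radius* $\epsilon$ if $x_{\ell'}-x_\ell<0$ for all $y^0\in\mathbb B^n$ with $\|y^0-z\|_1\le\epsilon$. We set
$$\mu=\|W^1z\|_\infty .$$
After multiplying the $i$th column of $W^1$ by $z_i$, we may and do assume that $z=\mathbf 1$.

### 2.2 The $k$-neuron relaxation

For a matrix $W$ with entries in $\mathbb B$ and $n$ columns, let
$$P(W)=\operatorname{conv}\{(y,\sigma(Wy)):y\in\mathbb B^n\}.$$
We write $w_j$ for the $j$th row of $W$, and $W_G$ for the submatrix with row set $G$. The *$k$-neuron relaxation* is
$$
\begin{aligned}
\max\ \ & x_{\ell'}-x_\ell\\
\text{s.t. }\ & x=W^{s+1}y^s,\qquad \|y^0-z\|_1\le\epsilon,\\
&(y^{q-1},y^q_G)\in P(W^q_G)\qquad\text{for all } q\in[s],\ G\subseteq[n_q],\ 1\le|G|\le k .
\end{aligned}\tag{1}
$$
The *certified radius* $\rho_k$ is the supremum of the $\epsilon$ for which (1) has a negative optimal value. For $k=2$, problem (1) includes every inequality valid for the pair polytope $\operatorname{conv}(S_2)$ of [7]. It is therefore at least as strong as each continuous relaxation used there.

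Throughout, we assume that $n_q>k$ for $0\le q<s$.

### 2.3 Related work

The case $k=1$ is due to Han and Gómez [5] and to Lyu and Huchette [8], and the case $k=2$ to Lubczyk and Neto [7]. Kim and Luedtke [6] extend the single-neuron hull to biases and zero weights. They also derive cuts from the perturbation set itself. Such cuts, like branching, lie outside (1).

For ReLU networks, Salman et al. [10] documented a barrier for single-neuron relaxations, and Singh et al. [11] introduced neuron groups to pass it. The closest theoretical work is that of Mao, Zhang and Vechev [9]. They construct ReLU networks on which multi-neuron relaxations have arbitrarily large error. Like them, we use a point of the relaxation that no input realizes. Our upper bounds, however, hold for every weight matrix, and they identify the group size at which the obstruction disappears. We know of no earlier result of either kind for BNNs.

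We use Ball's plank theorem [2], a theorem on balancing sets [1], and a rounding argument in the style of Beck and Fiala [3]. The perturbations in Section 4 are suggested by the rate-distortion theory of a binary source [4].

## 3 Limits of neuron groups on arbitrary BNNs

### 3.1 Preliminaries

All our upper bounds come from feasible points of (1) in which every hidden neuron has value $0$.

**Lemma 1.** *If $(\bar y,0)\in P(W^1_G)$ whenever $1\le|G|\le k$, then $\rho_k\le\|\bar y-z\|_1$. This condition holds for $\bar y=0$, so $\rho_k\le n$.*

*Proof.* Let $W$ have $m$ columns and fewer than $m$ rows. Then some $y\in\mathbb B^m$ makes all entries of $Wy$ nonzero. For odd $m$ this is trivial. For even $m$, Alon et al. [1] proved that a family of vectors of $\mathbb B^m$ containing a vector orthogonal to each $y\in\mathbb B^m$ has at least $m$ members. Averaging the points of $P(W)$ given by $y$ and $-y$ shows that $(0,0)\in P(W)$.

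Hence $y^0=\bar y$, $y^1=\dots=y^s=0$ is feasible in (1) for $\epsilon\ge\|\bar y-z\|_1$, with objective value $0$. □

**Lemma 2.** *Let $W$ have at most $k$ rows, and let $y\in[-1,1]^n$ satisfy $|w_j\cdot y|\ge2k$ for all $j$. Then $(y,\sigma(Wy))\in P(W)$.*

*Proof.* The point $y$ is a convex combination of vertices of $\{y'\in[-1,1]^n:Wy'=Wy\}$. Each vertex has at most $k$ coordinates outside $\mathbb B$. It is a convex combination of the points of $\mathbb B^n$ obtained by rounding these coordinates. Rounding changes each $w_j\cdot y'$ by less than $2k$, so it preserves all signs. □

**Theorem 1 (Ball [2]).** *Let $\phi_1,\dots,\phi_m$ be nonzero linear functionals on a finite-dimensional normed space. Let $c_j\in\mathbb R$ and $r_j>0$ satisfy $\sum_jr_j/\|\phi_j\|\le1$. Then some $u$ with $\|u\|\le1$ satisfies $|\phi_j(u)-c_j|\ge r_j$ for all $j$.*

This gives a first bound, valid for groups of any size.

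**Proposition 1.** $\rho_k\le k(\mu+2k)$.

*Proof.* Let $\beta=k(\mu+2k)/n$. By Lemma 1 we may assume $\beta<1$. For a group of at most $k$ first-layer neurons, Theorem 1 gives $u\in[-1,1]^n$ with $|w_j\cdot u|\ge n/k$ for all $j$ in the group. The two points $(1-\beta)\mathbf 1\pm\beta u$ satisfy the hypothesis of Lemma 2 and have opposite sign vectors. So Lemma 1 applies with $\bar y=(1-\beta)\mathbf 1$. □

The rest of this section removes the leading factor $k$ for small groups.

### 3.2 Neuron pairs

**Proposition 2.** *If $n>3\mu$, then $\rho_2\le(\mu+2)\,\dfrac{n}{n-2\mu}$.*

*Proof.* Fix two rows $w_1,w_2$ of $W^1$, possibly equal, forming a matrix $W$. Let $r=\lfloor\mu/2\rfloor+1$. Split the inputs into the block where the rows agree and the block where they differ. If $a_1,a_2$ are the sums of $w_1$ over these blocks, then
$$|a_1|+|a_2|=\max_j|w_j\cdot\mathbf 1|\le\mu.$$

In each block, form as many disjoint couples of inputs with opposite columns as possible. At most $\mu$ inputs remain unmatched in total. Call a block *large* if it has at least $r$ couples. A block that is not large has at most $\mu$ matched inputs. Since $n>3\mu$, some block is large, and the large blocks contain $C\ge n-2\mu$ matched inputs. Let $p=r/C\le1/2$. Starting from $\mathbf 1$, flip inputs as follows.

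- Choose uniformly a matched input of a large block, with column $\xi$. Flip a uniformly random set of $r$ matched inputs with column $\xi$.
- Flip each couple of a block that is not large, as a whole, with probability $p$.
- Flip each unmatched input with probability $p$.

Every input is flipped with probability $p$. The matched inputs contribute $-2r\xi$ to $Wy$. The unmatched ones contribute at most $\mu<2r$ in absolute value to each entry. So the output is $-\xi$, which has mean $0$, and $((1-2p)\mathbf 1,0)\in P(W)$.

Since also $(0,0)\in P(W)$, we may replace $p$ by $\min\{1/2,\,r/(n-2\mu)\}$. This value does not depend on the pair, so Lemma 1 concludes the proof. □

### 3.3 Groups of logarithmic size

**Theorem 2.** *For every $\delta\in(0,1)$ there is $N_0$ with the following property. If $N=n/(\mu+2k)\ge N_0$ and $k\le(1-\delta)\log_2N$, then*
$$\rho_k\le(1+\delta)(\mu+2k).$$

Let $W\in\mathbb B^{k\times n}$, and let $h\ge\|W\mathbf 1\|_\infty$ be a positive integer. An *attack* is a vector $v\in[0,1/h]^n$ with $|w_j\cdot v|\ge1$ for all $j$. Theorem 2 follows from the next statement.

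**Proposition 3.** *For all $\delta,\gamma\in(0,1)$ there is $N_0$ such that, if $N=n/h\ge N_0$ and $k\le(1-\delta)\log_2N$, then some finitely supported random attack $v$ satisfies*
$$\mathbb E\,\sigma(Wv)=0\qquad\text{and}\qquad\mathbb E\,v_i\le(1+\gamma)/n\quad\text{for all }i.$$

*Proof of Theorem 2.* Apply Proposition 3 to a group $W=W^1_G$, with $h=\mu+2k$ and $\gamma=\delta/4$. Put $d_i=(1+\gamma)/n-\mathbb Ev_i\ge0$. Every attack has $\|v\|_1\ge1$, so $\|d\|_1\le\gamma$.

Hence $v'=(v+d)/(1-\gamma)$ satisfies $|w_j\cdot v'|\ge1$ for all $j$, and $\sigma(Wv')=\sigma(Wv)$. Also $v'\in[0,2/h]^n$ if $N\ge3$. The point $y=\mathbf 1-hv'$ lies in $[-1,1]^n$ and has $|w_j\cdot y|\ge h-\mu=2k$ and $\sigma(Wy)=-\sigma(Wv)$. Applying Lemma 2 and taking expectations, we get $(\bar y,0)\in P(W)$ for
$$\bar y=\Big(1-\frac{1+\gamma}{1-\gamma}\cdot\frac hn\Big)\mathbf 1 .$$
This point does not depend on $G$, and $(1+\gamma)/(1-\gamma)\le1+\delta$. Now apply Lemma 1. □

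As for pairs, the basic attack is spread over inputs with a common column. Rare columns cannot be used in this way, and omitting them leaves a small error in $\mathbb E\,\sigma(Wv)$. This error must be removed exactly, which is expensive when two rows nearly coincide. We identify such rows by discarding the inputs on which they differ. We then arrange for the remaining cost to fall on few inputs, and average over several scales.

### 3.4 Correcting one neuron

A *plan* is a finite family of attacks $v$ with weights $\lambda_v\ge0$. Its *mass* is $\sum\lambda_v$, its *load* is $\sum\lambda_vv$, and its *imbalance* is $\sum\lambda_v\sigma(Wv)$.

Let $X\subseteq[n]$. Two rows are *$X$-equivalent* if they are equal or opposite outside $X$. Let $c(X)$ be the number of classes, and let $R$ be a set of representatives. A plan is *consistent* if its imbalance $b$ satisfies $b_{j'}=\eta b_l$ whenever $w_{j'}=\eta w_l$ outside $X$, with $\eta\in\mathbb B$.

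For distinct $j,l\in R$, split $[n]\setminus X$ into the set where $w_j$ and $w_l$ agree and the set where they differ. Call these sets $D_{jl}$ and $D'_{jl}$, named so that
$$d_{jl}:=|D_{jl}|\le|D'_{jl}|.$$
Both are nonempty. For $g\in\mathbb R^n$, write $g(D)=\sum_{i\in D}g_i$ and $g_{jl}=\min\{g(D_{jl}),g(D'_{jl})\}$.

**Lemma 3.** *Assume $|X|,h\le n/10$. Let $j\in Z\subseteq R$ and $\omega\in\mathbb B$. Let $g\in\mathbb R^n$ be a positive vector such that*

*(i) $|(w_{j'}-\eta w_l)\cdot g|\le1$ whenever $w_{j'}=\eta w_l$ outside $X$;*

*(ii) $|w_l\cdot g|\le1$ for all $l\in Z$;*

*(iii) $\sum_{l\in R\setminus\{j\}}1/g_{jl}\le1/5$;*

*(iv) $2\|g\|_\infty+9/n\le1/h$.*

*Then there is a consistent plan of mass $1$ and load at most $g+(9/n)\mathbf 1$ whose imbalance is $\omega$ at $j$ and $0$ on $Z\setminus\{j\}$.*

*Proof.* Consider the space of vectors $u$ that vanish on $X$ and satisfy $w_j\cdot u=0$, with norm $\max_i|u_i|/g_i$. For $l\in R\setminus\{j\}$, the functional $u\mapsto w_l\cdot u$ has norm at least $2g_{jl}$. To see this, take $u_i=g_{jl}\,g_iw_{li}/g(D)$ for $i\in D$, on each of the two sets $D=D_{jl},D'_{jl}$.

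Apply Theorem 1, using each functional twice, with offsets $\pm w_l\cdot g$ and half-width $5$. By (iii), there is $u$ in our space with $|u_i|\le g_i$ for all $i$ and
$$|w_l\cdot(g\pm u)|\ge5\qquad\text{for all }l\in R\setminus\{j\}.$$

Let $e$ be the uniform probability vector on $\{i\notin X:w_{ji}=\omega\}$. This set has at least $(n-h)/2-|X|\ge n/3$ elements. Give weight $1/2$ to each of
$$v^\pm=g\pm u+3e.$$
These vectors lie in $[0,1/h]^n$ by (iv), and the load is $g+3e\le g+(9/n)\mathbf 1$.

By (ii), $\omega\,w_j\cdot v^\pm\ge2$. For the other $l\in R$ we have $|w_l\cdot v^\pm|\ge2$, with the sign of $w_l\cdot(g\pm u)$. For $l\in Z\setminus\{j\}$ these two signs are opposite, again by (ii). Finally, $u$ and $e$ vanish on $X$. So (i) shows that $v^\pm$ are attacks and that the plan is consistent. □

### 3.5 Proof of Proposition 3

**Constants.** Let $\alpha=2^{\delta/2}$. Choose $A=A(\delta)$ such that, for $\Delta\ge2$ and integers $m\ge0$, the inequality $\alpha^m\le1+m\Delta$ implies $2m\le A\ln\Delta$. Put
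$$K=\lceil A\ln\Delta\rceil,\qquad T=\sum_{i\ge0}\frac{(A\ln(2^{i+1}\Delta))^2}{2^i\Delta}.$$
Since $T=O(\Delta^{-1}\ln^2\Delta)$, we can fix $\Delta\ge2$ so that $20(K+1)T\le\gamma/4$. Then set
$$B=\frac{10K}{\alpha-1},\qquad M=\lceil8B+80\rceil,\qquad L=\lceil8KB/\gamma\rceil .$$
Asymptotic notation refers to $N\to\infty$ and is uniform in $W$.

Call a column *rare* if it occurs fewer than $h$ times in $W$. Let $Y_0$ be a set of exactly $2^kh$ inputs that contains all inputs with rare columns. We perform $L$ rounds. Round $r$ starts from $Y=Y_{r-1}$ and produces a plan and a set $Y_r\supseteq Y$.

Let $\Phi(X)=|X|\,\alpha^{c(X)}$. Steps 1 and 2 multiply $\Phi$ by at most $MC$, where $C$ depends only on $K$ and $\Delta$. So all the sets they construct have size at most
$$(MC)^L(2\alpha)^kh\le(MC)^LN^{-\delta/2}\,n=o(n/k).\tag{2}$$

**Step 1: choosing the discarded inputs.** Enlarge $Y$ arbitrarily to a set of size $M|Y|$. Among the supersets of that set, let $X$ minimize $\Phi$. Write $x=|X|$, so that $h\le|Y|\le x/M$. We use the notation of Section 3.4 for this $X$.

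Adding $D_{jl}$ to $X$ merges the classes of $j$ and $l$. By minimality,
$$d_{jl}\ge(\alpha-1)x\qquad\text{for all distinct }j,l\in R.\tag{3}$$

For $\Delta'\ge2$, consider the graph on $R$ whose edges are the pairs with $d_{jl}\le\Delta'x$. Take a spanning forest of it, with $m$ edges. Adding the corresponding sets $D_{jl}$ to $X$ lowers $c(X)$ by at least $m$, so $\alpha^m\le1+m\Delta'$. The graph therefore has at most $2m\le A\ln\Delta'$ non-isolated vertices.

Call a pair *near* if $d_{jl}\le\Delta x$, and *far* otherwise. Let $J\subseteq R$ be the set of rows that belong to a near pair. Grouping the ordered far pairs by dyadic ranges of $d_{jl}$, we obtain
$$|J|\le K,\qquad\sum_{(j,l)\text{ far}}\frac1{d_{jl}}\le\frac Tx.\tag{4}$$

**Step 2: a balanced vector with small support.** Let $U$ be the union of $X$ and the sets $D_{jl}$ of all near pairs. Then $|U|\le(1+K^2\Delta)x$. We construct $f\in[0,1]^n$ such that
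$$f=1\text{ on }U,\qquad W_Jf=W_J\mathbf 1,\qquad|\operatorname{supp}f|\le Cx.\tag{5}$$

If $J=\emptyset$, take $f=\mathbf 1_U$. Otherwise, for $\tau\in\mathbb B^J$, let $m_\tau$ count the inputs outside $U$ whose column in $W_J$ is $\tau$. Among the solutions of
$$\sum_\tau\zeta_\tau\tau=\sum_\tau m_\tau\tau,\qquad0\le\zeta_\tau\le m_\tau,$$
choose one that minimizes $\sum_\tau\zeta_\tau$. The convex hull of $\{\tau:\zeta_\tau>0\}$ does not contain $0$, since otherwise $\zeta$ could be decreased. There are finitely many subsets of $\mathbb B^J$, so this hull, if nonempty, has $\ell_\infty$-distance at least some $\kappa=\kappa(K)>0$ from $0$. Hence
$$\kappa\sum_\tau\zeta_\tau\le\|W_J\mathbf 1_{[n]\setminus U}\|_\infty\le h+|U|.$$
Spread each $\zeta_\tau$ over $\lceil\zeta_\tau\rceil$ inputs outside $U$ with column $\tau$, and put $f=1$ on $U$. The support has size at most $|U|+(h+|U|)/\kappa+2^K$, which gives (5).

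Set $Y_r=\operatorname{supp}f\supseteq X$. Let $f'$ equal $f$ outside $Y$ and $0$ on $Y$.

**Step 3: correcting plans.** For $j\in R$, let
$$p_j=\frac{30K}n+10\sum_{l:\,(j,l)\text{ far}}\frac1{d_{jl}} .$$
By (4), and since $T\le1$, we have $hp_j\le30K/N+10/M\le1/4$ for large $N$. We apply Lemma 3 with
$$(g,Z)=\begin{cases}\big(p_j\mathbf 1+(B/x)f',\ J\big)&\text{if }j\in J,\\[2pt]\big(p_j\mathbf 1,\ R\big)&\text{if }j\in R\setminus J.\end{cases}$$
Its hypotheses hold for the following reasons.

- *Condition (i).* The vector $w_{j'}-\eta w_l$ is supported on $X$, and its sum is at most $2h$ in absolute value. As $f'=1$ on $X\setminus Y$, its product with $f'$ is at most $2h+2|Y|\le4x/M$ in absolute value. Its product with $g$ is therefore at most $4B/M+2hp_j\le1$ in absolute value.
- *Condition (ii).* For $l\in J$, (5) gives $|w_l\cdot f'|\le h+|Y|\le2x/M$. In both cases $|w_l\cdot g|\le2B/M+hp_j\le1$ for $l\in Z$.
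- *Condition (iii).* For a far pair, $g_{jl}\ge p_jd_{jl}$, so far pairs contribute at most $1/10$. For a near pair, $j\in J$ and $f'=1$ on $D_{jl}$. Thus $g(D_{jl})\ge10K$ by (3). Also $|D'_{jl}|\ge n/3$, so $g(D'_{jl})\ge10K$. Near pairs therefore contribute at most $1/10$.
- *Condition (iv).* We have $h(2\|g\|_\infty+9/n)\le2B/M+2hp_j+9/N\le1$.

**Step 4: the plan of the round.** For each $i\notin X$, give weight $1$ to the uniform probability vector $v$ on the inputs having the same column as $i$. This column is not rare and equals $Wv$, so $v$ is an attack. The resulting plan is consistent, has mass $n-x$, and has load at most $\mathbf 1$. Its imbalance is $W\mathbf 1_{[n]\setminus X}$, whose entries are at most $h+x\le2x$ in absolute value.

For each $j\in J$, add the plan of Step 3 with the sign $\omega$ and the weight, at most $2x$, that cancel the imbalance at $j$. The imbalance is now $0$ on $J$ and at most $2(K+1)x$ in absolute value on $R\setminus J$. Next, cancel it at each $j\in R\setminus J$ in the same way. These last plans affect no other entry in $R$. By consistency, the imbalance now vanishes on all rows.

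The vector $f'$ is supported on $Y_r\setminus Y_{r-1}$. By (2) and (4), the load at input $i$ is at most
$$1+2KB\,\mathbf 1[i\in Y_r\setminus Y_{r-1}]+2(K+1)x\sum_{j\in R}\Big(p_j+\frac9n\Big)\le1+2KB\,\mathbf 1[i\in Y_r\setminus Y_{r-1}]+\frac\gamma4+o(1).$$

**Step 5: averaging.** The sets $Y_r\setminus Y_{r-1}$ are disjoint. The average of the $L$ plans thus has imbalance $0$ and mass at least $(1-o(1))n$. Its load at each input is at most
$$1+2KB/L+\gamma/4+o(1)\le1+\gamma/2+o(1).$$
Dividing the weights by the mass gives the required random attack. □

## 4 The certified radius of random BNNs

### 4.1 Setup and result

Fix $a\in(1/2,1)$, and put $\mu_0=n^a$ and $N=n/\mu_0$. Let $\mathcal B_n$ have one hidden layer of $n$ neurons, whose weights are independent with mean $1/N$. There are two classes, with output weights $\mathbf 1$ for $\ell$ and $-\mathbf 1$ for $\ell'$. So $\mathcal B_n$ takes a majority vote of its hidden neurons. The input is $z=\mathbf 1$. Define
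$$I(\theta)=\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta),$$
which increases from $0$ to $\ln2$ on $[0,1]$.

**Theorem 3.** *Let $1\le k=k(n)\le\sqrt N$, and define $\theta\in(0,1]$ by*
$$I(\theta)=\min\Big\{\ln2,\ \frac1k\ln\frac N{\sqrt k}\Big\}.$$
*With probability tending to $1$, the network $\mathcal B_n$ has $\mu=(1+o(1))\mu_0$, is robust at radius $(1-o(1))n$, and satisfies*
$$\rho_k=(1+o(1))\,\mu/\theta .$$

There are three regimes.

| Group size | Asymptotic value of $\rho_k/\mu$ |
|---|---|
| $k\le(1+o(1))\log_2N$ | $1$ |
| $k\sim c\log_2N$, with $c>1$ fixed | $1/\theta>1$, where $I(\theta)=(\ln2)/c$ |
| $\ln N\ll k\le\sqrt N$ | $\sqrt{k/(2\ln(N/\sqrt k))}$ |

The first row, with $k=1$, shows that the factor $1+\delta$ in Theorem 2 cannot be replaced by a constant below $1$. The second shows that, for any fixed $c>1$, Theorem 2 fails for small $\delta$ if $k\le c\log_2N$ is allowed. On $\mathcal B_n$, doubling the single-neuron radius takes groups of about $5.3\log_2N$ neurons.

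### 4.2 Proof of Theorem 3

Fix $\delta\in(0,1/8)$ and let $n$ be large. Write $W=W^1$ and $t=y^1$.

**Margins and true radius.** Since $a>1/2$, Hoeffding's inequality shows that with high probability all row and column sums of $W$ lie in $[(1-\delta)\mu_0,(1+\delta)\mu_0]$.

Let $y\in\mathbb B^n$ satisfy $\|y-\mathbf 1\|_1\le(1-\delta)n$. Each $w_j\cdot y$ has mean at least $\delta\mu_0$, so it is negative with probability at most $e^{-\delta^2\mu_0^2/2n}$. The probability that some such $y$ makes at least $n/2$ neurons negative is at most $4^ne^{-\delta^2\mu_0^2/4}=o(1)$. This proves the claim on robustness.

**Basic estimates.** The function $I$ is convex, $I(\theta)\le\theta^2$, and $I(\theta)=\sup_\lambda(\lambda\theta-\ln\cosh\lambda)$. If $\theta<1$, then $k\theta^2\ge\ln(N/\sqrt k)\ge\frac34\ln N$. In all cases,
$$\theta\ge k^{-1/2},\qquad k/N=o(\theta),\qquad k^{3/2}\ln n=o(\mu_0).\tag{6}$$

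For a group $G$ of size $k$, let $\xi_1,\dots,\xi_n$ be the columns of $W_G$. They are independent, and each takes every value in $\mathbb B^G$ with probability between $(1-2k/N)2^{-k}$ and $(1+2k/N)2^{-k}$. Let $S$ be a sum of $k$ independent uniform signs.

**Lower bound on $\rho_k$.** Put $\theta'=(1+\delta)\theta$. We claim that, with high probability,
$$\sum_{i=1}^n(u\cdot\xi_i-\theta'k)_+\le\delta k\mu_0\qquad\text{for all }G\text{ and all }u\in\mathbb B^G.\tag{7}$$
This is trivial if $\theta'\ge1$. Otherwise let $\lambda=\operatorname{artanh}\theta'\ge k^{-1/2}$. Using $x_+\le e^{\lambda x}/\lambda$ and $I(\theta')\ge(1+\delta)I(\theta)$, we get
$$\mathbb E(S-\theta'k)_+\le\sqrt k\,e^{-kI(\theta')}\le\sqrt k\,(\sqrt k/N)^{1+\delta}=o(k/N).$$
Divided by $k$, the left side of (7) is thus a sum of independent variables in $[0,1]$ with total mean $o(\mu_0)$. By Chernoff's bound, it exceeds $\delta\mu_0$ with probability at most $e^{-\delta\mu_0/2}$. There are at most $(2n)^k$ pairs $(G,u)$, so (7) follows from (6).

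Take $y\in\mathbb B^n$ and $t=\sigma(Wy)$. Let $F=\{i:y_i=-1\}$ and $e=\sum_{i\in F}\xi_i=W_G(\mathbf 1-y)/2$. With $u=-t_G$, (7) gives
$$-t_G\cdot e\le\theta'k|F|+\delta k\mu_0.$$
Moreover, $t_j=-1$ forces $e_j>(1-\delta)\mu_0/2$. Bounding $\sum_{j\in G}(1-t_j)e_j$ from both sides yields
$$(1-\delta)\mu_0\sum_{j\in G}(1-t_j)\le\sum_{j\in G}w_j\cdot(\mathbf 1-y)+\theta'k\,\mathbf 1\cdot(\mathbf 1-y)+2\delta k\mu_0 .$$
This inequality is linear in $(y,t_G)$, so it is valid for $P(W_G)$.

Divide it by $k$ and average over all $G$. Let $\bar t=\frac1n\sum_jt_j$. The column means of $W$ are at most $2/N$, so every feasible point of (1) satisfies
$$(1-\delta)\mu_0(1-\bar t)\le(\theta'+2/N)\,\epsilon+2\delta\mu_0 .$$
The objective is $-2n\bar t$. It is negative whenever $\epsilon<(1-3\delta)\mu_0/(\theta'+2/N)$. Hence $\rho_k\ge(1-5\delta)\mu_0/\theta$.

**Upper bound on $\rho_k$.** Put $\theta''=(1-\delta)\theta$ and $\pi=\Pr(S\ge\theta''k)$. We first bound $\pi$ from below.

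- *Case 1: $\theta=1$.* Then $\pi\ge2^{-k}\ge\sqrt k/N$.
- *Case 2: $\theta<1$.* Give the signs mean $(1-\delta/2)\theta$. Since $k\theta^2\to\infty$, Chebyshev's inequality shows that $\theta''k\le S\le\theta k$ has probability at least $1/2$ under this law. On that event, its density with respect to the uniform law is $e^{\lambda S}/\cosh^k\lambda\le e^{kI(\theta)}$, where $\lambda=\operatorname{artanh}((1-\delta/2)\theta)$. Hence $\pi\ge\sqrt k/(2N)$.

For $u\in\mathbb B^G$, let $F_u=\{i:u\cdot\xi_i\ge\theta''k\}$. For $j\in G$, the variable $u_jw_{ji}\mathbf 1[i\in F_u]$ would have mean at least $\theta''\pi$ if $\xi_i$ were uniform, by symmetry among the rows. Its actual mean is therefore at least $(\theta''-2k/N)\pi\ge(1-2\delta)\theta\pi$, and its variance is at most $2\pi$. By Bernstein's inequality,
$$u_j\sum_{i\in F_u}w_{ji}\ge(1-3\delta)\theta\pi n\tag{8}$$
fails with probability at most $e^{-\delta^2\theta^2\pi n/6}\le e^{-\delta^2\mu_0/(12\sqrt k)}$. By (6), with high probability (8) holds for all $G$, $u$ and $j$.

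Now set
$$\epsilon=\frac{(1+\delta)\mu_0+2k}{(1-3\delta)\theta},\qquad y^u=\mathbf 1-\frac{\epsilon}{\pi n}\mathbf 1_{F_u}.$$
We have $\epsilon/(\pi n)\le2$. In Case 1 this follows from $\pi n\ge\mu_0$, and in Case 2 from $\theta\sqrt k\to\infty$. So $y^u\in[-1,1]^n$. By (8), $-u_j\,w_j\cdot y^u\ge2k$ for all $j\in G$, and Lemma 2 gives $(y^u,-u)\in P(W_G)$.

For uniform $u$, each input belongs to $F_u$ with probability exactly $\pi$, whatever its column. Averaging over $u$ gives $((1-\epsilon/n)\mathbf 1,0)\in P(W_G)$ for all groups of size $k$, and hence for all smaller groups. By Lemma 1, $\rho_k\le\epsilon=(1+O(\delta))\mu_0/\theta$. Since $\delta$ can be taken arbitrarily small, the theorem follows. □

## 5 Conclusion

A complete description of the pair polytope of [7] may improve the bounds on a given network. When $1\ll\mu\ll n$, however, it cannot raise the radius certified by the continuous relaxation above $(1+o(1))\mu$. Passing this barrier by a constant factor requires groups of $(1-o(1))\log_2(n/\mu)$ neurons, provided also that $\mu\gg\log n$. Slightly larger groups do pass it on the networks of Section 4.

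Two questions remain open. First, far above the threshold, the largest possible ratio $\rho_k/\mu$ is not determined: Theorem 3 attains order $\sqrt{k/\log N}$ for $k\le\sqrt N$, while Proposition 1 gives only $O(k)$ for $k\le\mu$. Second, our upper bounds do not cover groups spanning several layers, or hulls taken over the perturbation set instead of the cube.

## References

1. Alon, N., Bergmann, E.E., Coppersmith, D., Odlyzko, A.M.: Balancing sets of vectors. IEEE Transactions on Information Theory **34**(1), 128–130 (1988)
2. Ball, K.: The plank problem for symmetric bodies. Inventiones Mathematicae **104**, 535–543 (1991)
3. Beck, J., Fiala, T.: "Integer-making" theorems. Discrete Applied Mathematics **3**(1), 1–8 (1981)
4. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)
5. Han, S., Gómez, A.: Single-neuron convexifications for binarized neural networks. Optimization Online (2021)
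6. Kim, W., Luedtke, J.: On integer programming for the binarized neural network verification problem. arXiv:2510.01525 (2025)
7. Lubczyk, D., Neto, J.: Neuron pairs in binarized neural networks robustness verification via integer linear programming. In: International Symposium on Combinatorial Optimization (ISCO). Springer (2024)
8. Lyu, B., Huchette, J.: Verifying binarized neural networks: Convex relaxations, mixed-integer programming, and consistency. Manuscript
9. Mao, Y., Zhang, Y., Vechev, M.: Expressiveness of multi-neuron convex relaxations in neural network certification. In: International Conference on Learning Representations (2026). arXiv:2410.06816
10. Salman, H., Yang, G., Zhang, H., Hsieh, C.J., Zhang, P.: A convex relaxation barrier to tight robustness verification of neural networks. In: Advances in Neural Information Processing Systems (2019)
11. Singh, G., Ganvir, R., Püschel, M., Vechev, M.: Beyond the single neuron convex barrier for neural network certification. In: Advances in Neural Information Processing Systems (2019)
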